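# Limits of No-Good Learning in the Pattern-Based Approach to the Workflow Satisfiability Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The workflow satisfiability problem (WSP) with user-independent constraints splits into two levels. The upper level looks for a partition, or pattern, of the $k$ steps that satisfies the constraints, and the lower level matches its blocks to authorised users. Karapetyan, Parkes, Gutin and Gagarin based their Pattern Backtracking (PBT) algorithm on this split and asked how it could be strengthened by no-good learning that preserves the two levels.

We prove unconditional lower bounds for solvers whose upper level learns about the authorisations only through no-goods on the pattern. Both levels may have unlimited computing power. If the no-goods are clauses, or linear inequalities with quasi-polynomial integer coefficients, then some instances need $2^{k\log k-O(k\log\log k)}$ of them. This matches the number of all patterns in the leading term of the exponent, although the same instances have polynomial-size DPLL refutations that assign users directly. For any language of no-goods with polynomial-length descriptions, some instances need $2^{(1-\varepsilon)k\log k}$. These two results use at-most constraints of large scope. With constraints of bounded scope $r+1\ge5$, we obtain the exponent $(1-1/r-o(1))k\log k$ for the inequalities above.

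Finally, we consider unsatisfiable instances from the random generator used to evaluate PBT, with $O(k)$ constraints and at least $5k$ users. With high probability PBT visits $2^{\Omega(k\log k)}$ nodes under every branching heuristic, whereas $2^{O(k)}$ no-goods suffice.

## 1. Introduction

Many combinatorial problems are solved by dividing the decisions between two procedures. One proposes a solution to part of the problem, and the other either completes it or explains why this is impossible. The explanations, called *no-goods*, let the first procedure discard many proposals at once. In this paper we ask how much they can achieve for a problem in access control.

In the *Workflow Satisfiability Problem* (WSP), each of $k$ steps must be given to one of $n$ users, subject to authorisations and constraints. Wang and Li (2010) proposed $k$ as the parameter. Cohen et al. (2014) showed that the problem is fixed-parameter tractable for *user-independent* (UI) constraints, which depend only on which steps share a user. This information is a partition of the steps, called a *pattern*.

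Karapetyan et al. (2019) turned this observation into a practical method with two levels. Their Pattern Backtracking (PBT) algorithm searches for a pattern that satisfies the constraints, and tests the authorisations by bipartite matching. Its worst-case running time is governed by the Bell number $\mathcal B_k$, where
$$\log \mathcal B_k=k\log k-\Theta(k\log\log k).$$
They also gave a pseudo-Boolean formulation, PBPB, and later work extended this use of general-purpose solvers (Karapetyan & Gutin, 2021). As ways to improve PBT, they suggested more lookahead on the authorisations, better branching heuristics and, above all, no-good learning that keeps the two-level structure.

The existing evidence against large improvements is conditional. Cohen et al. (2014) excluded time $O^*(2^{o(k\log k)})$ under the Exponential Time Hypothesis. Gutin and Wahlström (2016) excluded time $O^*(2^{(1-\varepsilon)k\log k})$ under its strong version. Recent preprints report that both hypotheses are false (see Gaspers, 2026). Our results use no complexity assumption.

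Our contributions are as follows. Call a linear inequality *moderate* if its coefficients are integers of quasi-polynomial magnitude; every clause is a moderate inequality.

1. There are instances on which every two-level solver with moderate no-goods needs $2^{k\log k-O(k\log\log k)}$ of them (Theorem 5.1). The instances use the three constraint families considered for PBT, with at-most constraints of large scope. Their PBPB formulations have polynomial-size DPLL refutations, so the cost comes from the decomposition itself.

2. Richer no-goods do not remove this cost. For every language of no-goods with polynomial-length descriptions, similar instances need $2^{(1-\varepsilon)k\log k}$ no-goods (Theorem 5.2). This holds even when each no-good may be almost as long as the entire authorisation table.

3. With only not-equals constraints and at-least-3 constraints of scope $r+1\ge5$, the bound is $2^{(1-1/r-o(1))k\log k}$ for moderate no-goods. It is $2^{\Omega(k\log k)}$ for linear no-goods with arbitrary real coefficients (Theorem 5.3). These instances have polynomial-size cutting planes refutations.

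4. On unsatisfiable random instances with $O(k)$ constraints and $n\ge5k$, PBT needs $2^{\Omega(k\log k)}$ nodes with high probability, whatever its branching heuristic (Theorem 6.1). This proves the form of scaling that Karapetyan et al. fitted to their experiments. On these instances $2^{O(k)}$ no-goods suffice, so learning can help substantially.

The closest unconditional results that we know concern other problems. Hadarean, Horn and King (2015) gave a criterion for bounding from below the number of clausal theory lemmas in DPLL($T$), and derived a factorial bound for a concurrency problem. Jeroslow (1975) and Kaibel and Weltge (2015) bounded the number of inequalities in formulations without auxiliary variables. These arguments exhibit points no two of which can be excluded together. We instead bound the number of patterns that one no-good can exclude, using random authorisations and a counting argument. Our main lemma borrows the fingerprint idea of the container method (Kleitman & Winston, 1982; Balogh, Morris & Samotij, 2015; Saxton & Thomason, 2015).

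### 1.1 Structure of the paper

Section 2 gives the background, and Section 3 defines two-level refutations. Section 4 constructs the authorisations and contains the main technical argument. Section 5 derives the worst-case bounds, and Section 6 treats random instances. Section 7 concludes with open questions.

## 2. Background

This section fixes the notation and states the known results that we use. We write $\log$ for the binary logarithm, and $O^*$ hides factors polynomial in the input size.

### 2.1 The WSP and Patterns

An instance has a set $S$ of $k$ steps, a set $U$ of $n$ users, an authorisation list $A(u)\subseteq S$ for each user $u$, and a set of constraints. A *pattern* is a partition of a subset of $S$ into *blocks*. It is *complete* if that subset is $S$.

We use three kinds of constraint:

- A *not-equals* constraint requires two steps to lie in different blocks.
- An *at-least-$j$* constraint requires a set of steps, its *scope*, to meet at least $j$ blocks.
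- An *at-most-$j$* constraint requires its scope to meet at most $j$ blocks.

A complete pattern is *eligible* if it satisfies all the constraints. A pattern is *authorised* if its blocks can be given to distinct users so that a block given to $u$ lies in $A(u)$. The instance is *satisfiable* if some complete pattern is both eligible and authorised.

A complete pattern $P$ is represented by a vector $M(P)$ indexed by unordered pairs of steps. The entry $M_{ss'}$ is 1 if $s$ and $s'$ share a block, and 0 otherwise.

### 2.2 The PBPB Formulation

PBPB has the 0/1 variables $M_{ss'}$, together with variables $x_{su}$ stating that step $s$ is given to user $u$. It contains the transitivity inequalities $M_{ss'}\ge M_{ss''}+M_{s's''}-1$ and
$$\sum_{u\in U}x_{su}=1,\qquad x_{su}=0\ \text{ if } s\notin A(u),\tag{1}$$
$$x_{su}-x_{s'u}\le1-M_{ss'},\tag{2}$$
$$x_{su}+x_{s'u}\le1+M_{ss'}.\tag{3}$$

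Following Karapetyan et al. (2019), each constraint is written in the $M$ variables of its scope. Not-equals is $M_{ss'}=0$. An at-most-$t$ constraint on $t+1$ steps says that the $M$ variables of its scope sum to at least 1. For at-least-3 constraints of constant scope, any fixed correct encoding in these variables will do.

We regard variables that the formulation sets to zero as already eliminated. A *DPLL refutation* is a binary decision tree on the remaining variables such that, at every leaf, the values on the path falsify one constraint of the formulation.

We also use the cutting planes proof system. It derives every valid consequence of a system of inequalities in 0/1 variables (Chvátal, 1973). It simulates resolution, and it derives $\sum_i y_i\le1$ from the inequalities $y_i+y_j\le1$, $i\ne j$, in polynomially many steps (Cook, Coullard & Turán, 1987).

### 2.3 Two Combinatorial Tools

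**Janson's inequality** (Janson, 1990). Let $X$ contain each element of a finite set independently with the same probability. Let $(T_\omega)$ be a finite family of non-empty subsets, with repetitions allowed. Put
$$\mu=\sum_\omega\Pr[T_\omega\subseteq X],\qquad \Delta=\sum_{(\omega,\omega'):\,T_\omega\cap T_{\omega'}\ne\emptyset}\Pr[T_\omega\cup T_{\omega'}\subseteq X],$$
where the pairs are ordered and include $\omega=\omega'$. Then $X$ contains no $T_\omega$ with probability at most $\exp(-\mu^2/(2\Delta))$.

**Counting half-spaces** (a consequence of Sauer, 1972). Half-spaces of $\mathbb R^p$ cut out at most $(N+1)^{p+1}$ different subsets of any set of $N$ points.

## 3. Two-Level Refutations

In this section we describe the solvers to which our worst-case bounds apply.

**Definition 3.1.** A *no-good* of an instance is a set of complete patterns none of which is authorised. A *two-level refutation* is a collection of no-goods whose union contains every eligible pattern. Its *size* is the number of no-goods.

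A no-good is *linear* if it has the form $\{P:\langle w,M(P)\rangle>\theta\}$ for a real vector $w$ and a real number $\theta$. Fix any constant $c\ge1$ for the rest of the paper. A linear no-good is *moderate* if $w$ has integer entries of absolute value at most $2^{\log^c k}$. The patterns falsifying a clause in the $M$ variables are described by such an inequality, with coefficients in $\{-1,0,1\}$.

Consider a solver whose upper level knows the constraints but hears about the authorisations only through no-goods. It can report unsatisfiability once every eligible pattern has been excluded. The no-goods that it has received then form a two-level refutation. This is the scheme of logic-based Benders decomposition (Hooker & Ottosson, 2003), and of DPLL($T$) with the $M$ variables as atoms.

PBT is such a solver. When its matching test rejects a partial pattern, the complete patterns extending that pattern form a clausal no-good. The same is true of any stronger lookahead based on the authorisations.

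The definition charges nothing for finding the best no-goods. It also charges nothing for branching, for restarts, or for consequences that the upper level derives from the constraints and earlier no-goods. It does not cover solvers that combine the $x$ variables with the constraints in their inferences, as a general-purpose solver applied to PBPB may do.

Every unsatisfiable instance has a two-level refutation with at most $\mathcal B_k$ clauses, one for each eligible pattern. We will show that this bound is close to optimal.

## 4. Authorisations without Large No-Goods

In this section we construct users who reject a great many patterns, while no short description captures more than a few of the rejected ones.

Fix an integer $r\ge4$, let $k$ be sufficiently large in terms of $r$ and $c$, and put $b=\lceil\log^2k\rceil$. Let $t$ and $D$ be integers with $b\le t\le k/b$ and $D\ge b$. Implicit constants may depend on $r$ and $c$.

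### 4.1 Tilings and Specialists

Let $V$ be the union of disjoint *layers* $V_1,\dots,V_b$, each consisting of $t$ steps. The steps of $V_1$ are called *anchors*. A *line* is a set with exactly one step from each layer. A *tiling* is a partition of $V$ into $t$ lines, so there are $(t!)^{b-1}$ tilings.

A *type* is an $r$-element subset of $\{1,\dots,b\}$ containing 1. There are $\tau\le b^{r-1}$ types. For each type we create $\lceil D^r/\tau\rceil$ users, called *specialists*. The total number $m$ of specialists is at most $2D^r$.

For a specialist $z$ of type $I_z$, choose $X_z\subseteq\bigcup_{i\in I_z}V_i$ by including each step with probability $1/D$. All these choices are independent. Put
$$A_z=X_z\cup\bigcup_{i\notin I_z}V_i .$$

A *forbidden set* is a subset of some $X_z$ with exactly one step in each layer of $I_z$. Thus a line lies in some $A_z$ if and only if it contains a forbidden set. A tiling is *clean* if none of its lines contains a forbidden set. A set of tilings is *clean* if all its members are.

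In Section 5, clean tilings will be eligible and all other tilings will be authorised. We therefore need many clean tilings, but no large clean set with a short description.

**Lemma 4.1.** *With probability at least $32^{-t}$, there are at least $(t/3)^{bt}$ clean tilings.*

*Proof.* The lines of a tiling are disjoint, so a fixed tiling is clean with probability
$$(1-D^{-r})^{mt}\ge4^{-mt/D^r}\ge16^{-t}.$$
The fraction of clean tilings lies in $[0,1]$ and has mean at least $16^{-t}$. Hence it is at least $16^{-t}/2$ with probability at least $16^{-t}/2\ge32^{-t}$.

Finally, $t!\ge(t/2.8)^t$, and $(3/2.8)^b\ge32t$ for large $k$. These give $32^{-t}(t!)^{b-1}\ge(t/3)^{bt}$. ∎

### 4.2 Clean Sets Are Concentrated

For a real number $d\ge1$, a *$d$-frame* $L$ assigns to each anchor $a$ a set $L_a\subseteq V$ with at most $d$ steps in each layer. For a set $Q$ of tilings, let $Q[L]$ consist of those members in which, for every $a$, the line through $a$ lies in $L_a$. Then $|Q[L]|\le d^{bt}$.

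We say that $Q$ is *$d$-concentrated* if $|Q[L]|\ge k^{-rt}|Q|$ for some $d$-frame $L$. This property does not depend on the specialists.

**Lemma 4.2.** *Let $1\le d\le D$, and let $Q$ be a fixed set of tilings that is not $d$-concentrated. Then*
$$\Pr[Q\text{ is clean}]\le\exp\!\left(-t\,d^{\,r-1}/b^{2r}\right).$$

*Proof.* The set $Q$ is non-empty. Let $\Omega$ be the set of pairs $(P,B)$ with $P\in Q$ and $B$ a line of $P$. Write $\nu$ for the uniform distribution on $\Omega$, and $y_i$ for the step of $B$ in $V_i$. Each tiling covers each step once, so every $y_i$ is uniformly distributed on $V_i$.

For a set $F$ of steps with $\nu(F\subseteq B)>0$, define
$$L(F)=\{s\in V:\ \nu(s\in B\mid F\subseteq B)\ge1/d\}.$$
The conditional probabilities in one layer sum to 1, so $L(F)$ has at most $d$ steps in each layer. Also $F\subseteq L(F)$.

*Fingerprints.* Apply the following procedure to a line $B$ that occurs in $Q$. Start with $F=\{y_1\}$. While $|F|<r$ and $B\not\subseteq L(F)$, add to $F$ the step of $B\setminus L(F)$ in the lowest layer. Call $B$ *predictable* if the procedure ends with $|F|<r$. In that case $B\subseteq L(F)$.

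Suppose that at least half of the tilings in $Q$ have at most $t/b$ unpredictable lines. For each such tiling and each anchor $a$, record a set $F_a$. This is the final set $F$ if the line through $a$ is predictable, and the whole line otherwise. In both cases the line lies in $L(F_a)$.

To count the records, we choose:

- the anchors with unpredictable lines, in at most $2^t$ ways;
- those lines, in at most $(t^b)^{t/b}=t^t$ ways;
- the sets $F_a$ of the other anchors, in at most $k^{(r-2)t}$ ways.

Since $4t\le k^2$, one record is shared by at least $k^{-rt}|Q|$ tilings. The frame $L_a=L(F_a)$ then shows that $Q$ is $d$-concentrated, a contradiction.

Consequently $B$ is unpredictable with $\nu$-probability at least $1/(2b)$. For an unpredictable line, the procedure visits a sequence of distinct layers $1=i_1,i_2,\dots,i_r$. Fix the most likely such sequence, and let $\Omega'\subseteq\Omega$ consist of the pairs that produce it. Then
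$$\alpha:=|\Omega'|/|\Omega|\ge1/(2b^r).$$
Let $I=\{i_1,\dots,i_r\}$, and for $\omega\in\Omega'$ put $T_\omega=\{y_{i_1},\dots,y_{i_r}\}$.

*The sets $T_\omega$ are well spread.* We claim that every non-empty set $J$ of steps satisfies
$$|\{\omega\in\Omega':J\subseteq T_\omega\}|\le|\Omega|\,t^{-1}d^{\,1-|J|}.\tag{4}$$
We may assume that the steps of $J$ lie in distinct layers $i_{j_1},\dots,i_{j_h}$, where $j_1<\dots<j_h$. Let $E_1$ be the event that $y_{i_{j_1}}\in J$, so that $\nu(E_1)=1/t$. For $p\ge2$, let $E_p$ be the event that
$$y_{i_{j_p}}\in J\setminus L\big(\{y_{i_1},\dots,y_{i_{j_p-1}}\}\big).$$
The values $y_{i_1},\dots,y_{i_{j_p-1}}$ determine whether $E_1,\dots,E_{p-1}$ occur. Conditional on any such values, $E_p$ has probability less than $1/d$, by the definition of $L$. Every pair counted in (4) belongs to all the events $E_p$, which proves the claim.

*One specialist.* Let $z$ have type $I$. If $Q$ is clean, then $X_z$ contains no $T_\omega$. In Janson's inequality we have $\mu=|\Omega'|D^{-r}$. Grouping the pairs $(\omega,\omega')$ by their intersection, and using (4) and $d\le D$, gives
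$$\Delta\le|\Omega'|\sum_{h=1}^r\binom rh|\Omega|\,t^{-1}d^{\,1-h}D^{h-2r}\le2^r|\Omega'||\Omega|\,t^{-1}d^{\,1-r}D^{-r}.$$
Hence $X_z$ contains no $T_\omega$ with probability at most $\exp(-\alpha t d^{\,r-1}D^{-r}/2^{r+1})$.

There are at least $D^r/b^{r-1}$ independent specialists of type $I$. So $Q$ is clean with probability at most $\exp(-td^{\,r-1}/(2^{r+2}b^{2r-1}))$. The lemma follows because $b\ge2^{r+2}$. ∎

### 4.3 Clean Sets with Short Descriptions Are Small

A union bound now handles any sufficiently small collection of sets of tilings.

**Proposition 4.3.** *Let $\mathcal Q$ be a collection of sets of tilings with $\ln|\mathcal Q|+4t\le tD^{r-1}/b^{2r}$. The sets $X_z$ can be chosen so that there are at least $(t/3)^{bt}$ clean tilings and every clean member of $\mathcal Q$ has at most $(2D)^{bt}$ elements.*

*Proof.* By Lemma 4.2, the probability that some member of $\mathcal Q$ is clean but not $D$-concentrated is at most $\exp(-4t)<32^{-t}$. By Lemma 4.1, there is an outcome with $(t/3)^{bt}$ or more clean tilings in which this does not happen. A $D$-concentrated set has at most $k^{rt}D^{bt}\le(2D)^{bt}$ elements. ∎

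For moderate inequalities we can do much better. Inside a narrow frame, only a few coefficients of an inequality matter. Its description is then shorter, and Lemma 4.2 can be applied again.

A *threshold set* is the set of all tilings $P$ with $\langle w,M(P)\rangle>\theta$, for some $w$ and $\theta$. We call it *moderate* under the same condition on $w$ as in Section 3.

**Proposition 4.4.** *Suppose that $D\le k$ and $D^{r-1}\ge t\,b^{2r+c+3}$. The sets $X_z$ can be chosen so that there are at least $(t/3)^{bt}$ clean tilings and every clean moderate threshold set has at most $b^{O(bt)}$ elements.*

*Proof.* Each coefficient takes at most $b^c+2$ bits. We may take $\theta$ to be an integer of absolute value at most $k^22^{b^c}$. Hence there are at most $\exp(t^2b^{c+2})$ moderate threshold sets. By Lemma 4.2, the following fails with probability at most $\exp(t^2b^{c+2}-t^2b^{c+3})\le\exp(-5t)$:

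(i) Every clean moderate threshold set is $D$-concentrated.

Put $d_*=b^{2r+c+4}$, and consider any $d\in\{D/2,D/4,\dots\}$ with $d\ge d_*$. Let $Q$ be a moderate threshold set and $L$ a $2d$-frame. The set $Q[L]$ is determined by $L$, by $\theta$, and by the coefficients of the pairs lying within some $L_a$. There are at most $(k+1)^{2dbt}$ frames, and each has at most $2td^2b^2$ such pairs. So there are at most $\exp(td^2b^{c+3})$ sets $Q[L]$.

Since $r\ge4$ and $d\ge d_*$, we have $td^{\,r-1}/b^{2r}\ge td^2b^{c+4}$. By Lemma 4.2, the following fails with probability at most $\exp(-5t)$:

(ii) Every clean set $Q[L]$, with $Q$ a moderate threshold set and $L$ a $2d$-frame, is $d$-concentrated.

There are at most $\log k$ values of $d$, and $(1+\log k)\exp(-5t)<32^{-t}$. By Lemma 4.1, some outcome has enough clean tilings, satisfies (i), and satisfies (ii) for all these $d$.

Fix this outcome and let $Q$ be a clean moderate threshold set. Apply (i) to obtain a $D$-frame. Then apply (ii) repeatedly, each time intersecting the new frame with the previous one. Each application keeps at least a fraction $k^{-rt}$ of the tilings. After at most $1+\log k$ applications we reach a $2d_*$-frame. Therefore
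$$|Q|\le k^{rt(1+\log k)}(2d_*)^{bt}=b^{O(bt)}.\qquad∎$$

## 5. Worst-Case Lower Bounds

In this section we turn the specialists into WSP instances. The eligible patterns must contain enough lines that one of them has to go to a specialist. We enforce this first with at-most constraints, and then with the authorisations themselves.

### 5.1 Instances with At-Most Constraints

Let $t=\lfloor(k-1)/b\rfloor$ and write $V_1=\{a_1,\dots,a_t\}$. The instance $W_1$ has the steps of $V$ and $k-bt\ge1$ *spare* steps. Let $s_0$ be one of the spare steps.

The users are:

- the specialists, with $A(z)=A_z$;
- $t-1$ *managers* $u_1,\dots,u_{t-1}$, with $A(u_j)=(V\setminus V_1)\cup\{a_j,a_{j+1}\}$;
- for each spare step, one user authorised for that step only.

The constraints are:

- not-equals between any two steps in one layer, and between each spare step and every other step;
- at-most-$t$ on $V_i\cup\{a\}$, for every $i\ge2$ and every anchor $a$;
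- at-least-3 on $T\cup\{s_0\}$, for every forbidden set $T$.

We identify a tiling with the complete pattern obtained by adding the spare steps as singletons. The first two groups of constraints say exactly that the pattern is a tiling. The third then says that it is clean. So *the eligible patterns are the clean tilings*.

A clean tiling is unauthorised, because its $t$ lines can go only to the $t-1$ managers. Thus $W_1$ is unsatisfiable.

Conversely, suppose that in some tiling the line through $a_j$ lies in $A_z$. Give that line to $z$. Give the line through $a_i$ to $u_i$ for $i<j$, and to $u_{i-1}$ for $i>j$. This shows that the tiling is authorised. Hence *the tilings in any no-good form a clean set*.

**Theorem 5.1.** *For every sufficiently large $k$, there is an unsatisfiable instance with $k$ steps and at most $k^{4/3+o(1)}$ users that has the following properties.*

1. *Its constraints are not-equals, at-least-3 with scope 5, and at-most-$t$ with scope $t+1$, for one value of $t$.*
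2. *Every two-level refutation by moderate no-goods has size at least $2^{k\log k-O(k\log\log k)}$.*
3. *Its PBPB formulation has a DPLL refutation of size $k^{O(1)}$.*

*Proof.* Take $r=4$ and $D=\lceil(t\,b^{c+11})^{1/3}\rceil$, and build $W_1$ from the sets given by Proposition 4.4. There are at most $k+2D^4\le k^{4/3+o(1)}$ users.

The tilings in a moderate no-good form a clean moderate threshold set. The number of no-goods required is therefore at least
$$(t/3)^{bt}/b^{O(bt)}=2^{bt(\log t-O(\log b))}.$$
This gives property 2, since $bt\ge k-b$ and $\log t=\log k-O(\log\log k)$.

We prove property 3 for every fixed $r$. The tree treats the anchors in order, and reaches $a_j$ having set $x_{a_iu_i}=1$ for all $i<j$. It queries the variables $x_{a_ju}$ until one of them equals 1. If none does, (1) is falsified. Otherwise there are three cases.

- If $u=u_{j-1}$, then (3) is falsified, because $M_{a_{j-1}a_j}=0$.
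- If $u=u_j$, the tree moves on to the next anchor. This case cannot occur for $j=t$.
- If $u$ is a specialist $z$, the tree closes the branch as follows.

For each $i\in I_z\setminus\{1\}$, query the variables $M_{a_js}$ with $s\in V_i$ until one equals 1, and call that step $s_i$. If there is none, an at-most constraint is falsified. If $s_i\notin X_z$, then (2) is falsified.

Otherwise $a_j$ and the steps $s_i$ form a forbidden set $T$. Query the remaining $M$ variables on $T\cup\{s_0\}$. Either transitivity fails, or all of $T$ lies in one block and the at-least-3 constraint fails.

Each branch for a specialist has $O(t^{r-1})$ nodes, so the whole tree has $O(nt^r)$ nodes. ∎

The next theorem allows the no-goods to take any form, provided that they have short descriptions.

**Theorem 5.2.** *For all $\sigma\ge2$ and $0<\varepsilon<1$ there is an $r$ for which the following holds for all sufficiently large $k$. Let $\mathcal N$ be any collection of at most $2^{k^\sigma}$ sets of complete patterns on $k$ steps. Then there is an unsatisfiable instance on these steps, with at most $k^{\sigma-1+\varepsilon}$ users, for which every two-level refutation by no-goods from $\mathcal N$ has size at least $2^{(1-\varepsilon)k\log k}$.*

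*The instance also has properties 1 and 3 of Theorem 5.1, except that its at-least-3 constraints have scope $r+1$.*

*Proof.* Choose $r\ge4$ so that $\rho:=(\sigma-1)/(r-1)<\varepsilon$, and put $D=\lceil b^4k^\rho\rceil$. Let $\mathcal Q$ consist of the intersections of the members of $\mathcal N$ with the set of tilings. Since $t\ge k/(2b)$,
$$tD^{r-1}/b^{2r}\ge k^\sigma b^{2r-5}/2\ge\ln|\mathcal Q|+4t .$$
Build $W_1$ from the sets given by Proposition 4.3. It has at most $k+2D^r=k^{\sigma-1+\rho+o(1)}$ users. Every refutation from $\mathcal N$ has size at least
$$(t/(6D))^{bt}=2^{(1-\rho-o(1))k\log k}.$$
The DPLL refutation was given in the previous proof. ∎

For a suitable $\sigma$, Theorem 5.2 covers linear no-goods with arbitrary real coefficients, by the half-space bound. It also covers no-goods described by Boolean circuits of any fixed polynomial size.

The permitted description length is nearly optimal. The authorisation table of the instance has $kn\le k^{\sigma+\varepsilon}$ bits. It describes the set of all unauthorised patterns, and this single no-good is a refutation.

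### 5.2 Instances with Constraints of Bounded Scope

We now remove the at-most constraints. The instances will have at most $k$ users, although users with empty authorisation lists can be added freely.

**Theorem 5.3.** *Fix $r\ge4$. For each statement below and every sufficiently large $k$, there is an unsatisfiable instance with $k$ steps and at most $k$ users for which the statement holds. Its only constraints are not-equals and at-least-3 with scope $r+1$, and its PBPB formulation has a cutting planes refutation of length $k^{O(1)}$.*

*(a) Every two-level refutation by moderate no-goods has size at least $2^{(1-1/r)k\log k-O(k\log\log k)}$.*

*(b) Every two-level refutation by linear no-goods with real coefficients has size at least $2^{\frac{r-3}{2r}k\log k-O(k\log\log k)}$.*

For scope 5, the scope used in the experiments with PBT, the leading constants are $3/4$ and $1/8$.

*Proof.* Let $D=\lfloor(k/b)^{1/r}\rfloor$, so that $m\le2k/b$.

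For (a), let $t=\lfloor D^{r-1}/b^{2r+c+3}\rfloor$ and choose the sets $X_z$ by Proposition 4.4.

For (b), let $t=\lfloor D^{(r-1)/2}/b^{r+3}\rfloor$. By the half-space bound there are at most $\exp(t^3b^4)$ threshold sets, while $tD^{r-1}/b^{2r}\ge t^3b^6$. So we can choose the sets $X_z$ by Proposition 4.3, with $\mathcal Q$ the collection of all threshold sets.

*The instance.* Put $g=\lfloor(k-m)/(bt)\rfloor$ and $h=k-gbt$. Then $m\le h=O(k/b)$. The steps consist of $g$ disjoint copies of $V$ and a set $R$ of $h$ further steps. Fix $s_0\in R$.

There are $n=gt+h\le k$ users. Of these, $gt-1$ are managers, authorised for every step. The remaining $h+1$ users are authorised for all of $R$. They include the $m$ specialists, and specialist $z$ is also authorised for every copy of $A_z$.

Two steps are joined by a not-equals constraint unless they lie in different layers of the same copy of $V$. For every copy $T$ of a forbidden set, there is an at-least-3 constraint on $T\cup\{s_0\}$.

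*The cutting planes refutation.* Let $K_i$ consist of $R$ and all copies of $V_i$. It contains exactly $n$ steps, and any two of them are joined by a not-equals constraint.

From (3) we derive $\sum_{s\in K_i}x_{su}\le1$ for every user $u$. From (1) we have $\sum_u\sum_{s\in K_i}x_{su}=n$. Subtracting the inequalities for all users but one gives the clauses
$$\sum_{s\in K_i}x_{su}\ge1\qquad\text{for all }i\text{ and }u.\tag{5}$$

Next we derive
$$\sum_{s\in R}x_{su}\ge1\qquad\text{for every non-manager }u.\tag{6}$$
If $u$ is not a specialist, this follows from (5) and the authorisations.

For a specialist $z$, choose any authorised steps $s_i\in K_i\setminus R$, one for each $i\in I_z$. Either two of them lie in different copies of $V$, or together they form a copy of a forbidden set. In both cases the constraints prevent $z$ from performing all of them. So the clause $\bigvee_{i\in I_z}\neg x_{s_iz}$ follows from a constant number of constraints on a constant number of variables, and it has a derivation of constant length. Resolving all these clauses with the clauses (5) for $i\in I_z$ yields (6) in $O(k^r)$ steps.

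Summing (6) over the $h+1$ non-managers contradicts (1), because $|R|=h$. In particular, the instance is unsatisfiable.

*The lower bound.* Consider the patterns $(P_1,\dots,P_g)$ obtained by tiling each copy of $V$ and leaving the steps of $R$ as singletons. Such a pattern is eligible if every $P_j$ is clean. This gives at least $(t/3)^{gbt}$ eligible patterns.

If some $P_j$ is not clean, the pattern is authorised. Indeed, one line goes to a specialist, the other $gt-1$ lines go to the managers, and $R$ goes to the remaining $h$ users.

On these patterns, a linear no-good takes the form $\sum_jw_j(P_j)>\theta$, where $w_j$ collects the terms within the $j$th copy. Let $w_j^*$ be the maximum of $w_j$ over all tilings, and put
$$Q_j=\Big\{P:\ w_j(P)>\theta-\sum_{i\ne j}w_i^*\Big\}.$$
This is a threshold set, and it is moderate if the no-good is. It is also clean. Otherwise a non-clean member of $Q_j$, combined with maximising tilings of the other copies, would give an authorised pattern in the no-good.

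Every pattern $(P_1,\dots,P_g)$ in the no-good belongs to $Q_1\times\dots\times Q_g$. A refutation therefore needs at least $(t/b^{O(1)})^{gbt}$ no-goods in case (a), and at least $(t/(6D))^{gbt}$ in case (b).

Finally, $gbt=k-O(k/b)$. In case (a), $\log t=(1-1/r)\log k-O(\log\log k)$. In case (b), $\log(t/D)=\frac{r-3}{2r}\log k-O(\log\log k)$. ∎

## 6. Random Instances

In this section we analyse PBT on the instances used to evaluate it. Here the obstacle is the practice of extending the pattern one step at a time, and suitable no-goods avoid it.

### 6.1 The Generator and the Search

The generator $\mathit{WIG}(k,n,e,\gamma)$ of Karapetyan et al. (2019) makes the following independent choices:

- For each user, it picks a size uniformly from $\{1,\dots,\lfloor k/2\rfloor\}$, and then a uniformly random authorisation list of that size.
- It picks $e$ distinct not-equals constraints uniformly at random.
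- It picks $\gamma$ at-most-3 constraints and $\gamma$ at-least-3 constraints, each with a uniformly random scope of five steps.

A *step-by-step search with lookahead $h$* is a tree of patterns whose root is the empty pattern. At an incomplete pattern that is not pruned, it selects a new step in any manner. The children place that step in each existing block or in a new block.

A node may be pruned only if it has no eligible authorised completion in some relaxed instance. A relaxed instance keeps at most $h$ of the at-most constraints, together with all other constraints and all authorisations. PBT with any branching heuristic is such a search with lookahead 1. On an unsatisfiable instance it must explore its whole tree.

**Theorem 6.1.** *For every $\lambda\ge1$ there is a $\delta>0$ such that the following hold whenever $n\ge5k$ and $e,\gamma\le\lambda k$.*

*(a) With probability $1-o(1)$ as $k\to\infty$, either the instance is satisfiable, or every step-by-step search with lookahead $\delta k$ has $2^{\Omega(k\log k)}$ unpruned nodes.*

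*(b) Every such instance can be decided in time $O^*(2^{O(k)})$. If it is unsatisfiable, it has a two-level refutation with $2^{O(k)}$ clauses.*

Part (a) uses the expansion and closure method from lower bounds for resolution and DPLL (Chvátal & Szemerédi, 1988; Alekhnovich, Hirsch & Itsykson, 2005). Part (b) is a simple observation. Hwang and Mitchell (2005) separated branching schemes for general constraint satisfaction on specially constructed instances.

Let $G$ be the graph that joins two steps if they occur together in a not-equals or at-least constraint. A complete pattern whose blocks are independent sets of $G$ satisfies all these constraints. For the rest of the section, *scope* means the scope of an at-most constraint.

Imagine that the scopes are generated in order, one step at a time. Within a set $\mathcal J$ of scopes, call a draw *bad* if it repeats a step drawn earlier in $\mathcal J$, or if it is adjacent in $G$ to an earlier step of its own scope.

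**Lemma 6.2.** *There is an $\eta>0$, depending only on $\lambda$, such that the following hold with probability $1-o(1)$.*

1. *The graph $G$ has maximum degree at most $\log k$.*
2. *Every step has at least $k$ authorised users. Every set of at most six steps lies in at least $k/100$ authorisation lists.*
3. *Every set of $j\le\eta k$ scopes has at most $5j/4$ bad draws.*

*Proof.* A given step lies in at least $p=\lceil\frac14\log k\rceil$ not-equals or at-least constraints with probability at most $\binom{2\lambda k}{p}(5/k)^p=o(1/k)$. This gives property 1.

For fixed $j$, a user is authorised for $j$ given steps with probability $2^{-j}/(j+1)+o(1)$. The limits for $j=1$ and $j=6$ are $1/4$ and $1/448$. Since $n\ge5k$, Chernoff's bound and a union bound give property 2.

Now condition on a graph $G$ with property 1. Within $j$ given scopes, each draw is bad with conditional probability at most $q_j=(5j+4\log k)/(k-4)$. Property 3 thus fails with probability at most
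$$\sum_{1\le j\le\eta k}\binom\gamma j2^{5j}q_j^{5j/4}\le\sum_{1\le j\le\eta k}\Big(96\lambda\,\frac kj\,q_j^{5/4}\Big)^j .$$
For $j\le\log k$, the expression in brackets is $O(k^{-1/4}\log^{5/4}k)$. For larger $j$ it is $O(\lambda\eta^{1/4})$, which is at most $1/2$ if $\eta$ is small. The sum is therefore $o(1)$. ∎

### 6.2 Proof of Theorem 6.1

Assume the three properties of Lemma 6.2.

*Closures.* Let $T$ be a set of at most $\eta k/4$ steps. A set $\mathcal J$ of scopes is *stuck on $T$* if no member contains an independent triple that avoids both $T$ and the other members.

Suppose that $\mathcal J$ is stuck on $T$ and has $j\le\eta k$ members. Delete every bad draw, and also the first occurrence of every repeated step. At least $5j/2$ draws remain. They are distinct steps, each lying in only one member of $\mathcal J$, and those in one member are independent. Each member has at most two of them outside $T$. Hence $5j/2\le2j+|T|$, which gives $j\le2|T|\le\eta k/2$.

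A union of stuck sets is stuck. So among the stuck sets of size at most $\eta k$ there is one that contains all the others; call it $\operatorname{cl}(T)$. It can only grow when $T$ grows, and $\operatorname{cl}(\emptyset)=\emptyset$. Let $\overline T$ consist of $T$ and all steps in the scopes of $\operatorname{cl}(T)$. Then $|\overline T|\le11|T|$.

We will use the following extension property:

(∗) If $\mathcal J$ consists of at most $\eta k/2$ scopes outside $\operatorname{cl}(T)$, then its members contain pairwise disjoint independent triples, one each, that avoid $\overline T$.

Indeed, if $\mathcal J$ is non-empty, then $\mathcal J\cup\operatorname{cl}(T)$ is not stuck. Some member therefore has an independent triple avoiding $T$ and all other members. This member cannot lie in $\operatorname{cl}(T)$, which is stuck. Remove it from $\mathcal J$ and repeat.

*Walking down the tree.* Let $\delta=\min\{\eta/12,\,1/3400\}$ and $f=\lfloor\delta k\rfloor$. We follow a path from the root, maintaining a set $T$ and a pattern $H$ on $\overline T$. Both are initially empty. They will satisfy three invariants:

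- The blocks of $H$ are independent and have at most six steps.
- Each scope in $\operatorname{cl}(T)$ has three steps in one block of $H$.
- The current node is a restriction of $H$.

If the search selects a step in $\overline T$, we move to the child that agrees with $H$.

Otherwise we call the selected step $s$ *fresh*. Apply (∗) to $\operatorname{cl}(T\cup\{s\})\setminus\operatorname{cl}(T)$ and add the resulting triples to $H$ as blocks. Add the other new steps of $\overline{T\cup\{s\}}$ as singletons, and then add $s$ to $T$. Let $N_s$ be the new block containing $s$; it has at most three steps.

For the first $2f$ fresh steps we make no further change to $H$. For each of the next $f$ fresh steps $s$, we merge $N_s$ with a block $N_{s'}$ belonging to one of the first $2f$ fresh steps. We require that $N_{s'}$ has not been merged before and has no edge of $G$ to $N_s$. There are at least $f-3\log k$ choices, and they lead to different children.

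In either case we move to the child that agrees with $H$. No step of $N_s$ was selected before $s$, so the invariants are preserved. We stop after $3f$ fresh steps. Throughout, $|T|\le\eta k/4$ and $|\overline T|\le33\delta k<k$, so the current pattern is incomplete.

*No node on the path is pruned.* Consider any $\delta k$ or fewer scopes. Use (∗) to add a triple to $H$ for each of them outside $\operatorname{cl}(T)$, and make all remaining steps singletons. The resulting complete pattern satisfies the chosen at-most constraints. Its blocks are independent, so it also satisfies every not-equals and at-least constraint.

The pattern has at most $34\delta k\le k/100$ blocks with more than one step. By property 2 of Lemma 6.2, we can give distinct users greedily to these blocks and then to the singletons. The current node therefore cannot be pruned.

Different sequences of choices lead to different nodes. So the tree has at least $(f-3\log k)^f=2^{\Omega(k\log k)}$ unpruned nodes, which proves (a).

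*Part (b).* For each of the $2\gamma$ at-most and at-least constraints, choose a pattern on its five steps that satisfies it. There are at most $52^{2\gamma}$ combinations. The complete patterns that agree with one combination and satisfy the not-equals constraints are all eligible, and they are described by a conjunction of $M$ literals. If the instance is unsatisfiable, these sets are clausal no-goods and form a refutation.

To decide the instance, take each combination, identify the steps that it requires to be equal, and intersect their sets of authorised users. What remains is a list colouring problem on at most $k$ vertices, which can be solved in time $O^*(2^k)$ (Björklund, Husfeldt & Koivisto, 2009). ∎

### 6.3 The Critical Instances

The experiments with PBT take $\gamma=k$ and choose $e=e_{50}$ so that half of the instances are satisfiable. The next proposition shows that Theorem 6.1 applies to this choice.

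**Proposition 6.3.** *There is a constant $C$ such that an instance with $\gamma=k$ and $e\ge Ck$ is unsatisfiable with probability $1-o(1)$. In particular, $e_{50}=O(k)$.*

*Proof.* Apply Lemma 6.2 with $\lambda=1$ before generating the not-equals constraints, and fix scopes with property 3. This property does not involve the users.

In an eligible pattern, every scope contains two distinct pairs of steps that each lie within a block. There are at most $45^k$ ways to choose two pairs from every scope. Each choice gives a multigraph with $2k$ edges on $k$ vertices. Some component, say with $v$ vertices, therefore has at least $2v$ edges.

Select $j\le2v$ scopes that each contribute to this component and together contribute at least $2v$ edges. A scope contributing $i\in\{1,2\}$ edges has at least $i+1$ steps in the component. So the selected scopes have at least $(2v+j)-v\ge3j/2$ repeated draws. Property 3 forces $j>\eta k$, and hence $v>\eta k/2$.

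The component must lie in one block, so it must contain no not-equals constraint. This has probability at most $(1-\eta^2/5)^e$. For large $C$, a union bound over the $45^k$ choices completes the proof. ∎

## 7. Conclusion

We have shown that no-good learning cannot lower the leading constant in the worst-case exponent $k\log k$ of the two-level approach. This holds for every language of no-goods with polynomial-length descriptions, when at-most constraints of large scope are allowed. For moderate no-goods, constraints of bounded scope already bring the constant arbitrarily close to 1. All our worst-case instances have short refutations once the solver reasons about users and constraints together.

On sparse random instances there is room for a large gain. PBT needs $2^{\Theta(k\log k)}$ nodes on the unsatisfiable ones, and no choice of branching heuristic changes this order of the exponent. A single-exponential number of clauses is enough.

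### 7.1 Future Directions

Three questions remain open.

1. With scope at most 5, the best leading constant for moderate no-goods lies between $3/4$ and 1. We do not know its value.
2. For real coefficients and bounded scope, our constant approaches $1/2$ as the scope grows. We do not know whether very large coefficients really help.
3. Our worst-case instances come from a probabilistic argument. Explicit instances with the same exponent would be useful as benchmarks.
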